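\documentclass[conference,12pt,onecolumn]{ieeeconf}
\usepackage{amsfonts,amssymb,amsmath,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\bd}{\boldsymbol{d}}

\begin{document}
\title{A Short Proof of Etesami's Stability Theorem for Symmetric
State-Dependent Network Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Etesami studied a class of nonlinear averaging dynamics in which two agents
interact whenever a symmetric measurement of their states is nonpositive.
Assuming that the measurements and the agents' private costs attain their minima
and have suitably bounded second derivatives, he showed that the dynamics admit
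a Lyapunov function. He also showed that they converge if the measurements are
convex and the costs are strictly convex. In this paper, we give a shorter proof
of both statements under the same assumptions. The original convergence argument
tracks one subsequence and one minimizer for every possible network. We replace
it with one convexity inequality at one cluster point. The same inequality gives
an $O(1/k)$ rate for the Lyapunov function under the convexity assumptions, and
an eventual linear rate for the states if the costs are strongly convex.
\end{abstract}

\section{Introduction}

In many multiagent systems, the states of the agents decide who interacts with
whom, and those interactions decide the next states. Two familiar cases are the
following.

\smallskip\noindent
\emph{-- Opinion formation}: People listen to those whose views are close to
their own, so a change of opinion can create or destroy a channel of influence
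\cite{hk}.

\smallskip\noindent
\emph{-- Mobile robots}: Vehicles with a limited sensing range gain and lose
neighbors as a result of their own motion \cite{bullo}.

\smallskip
The update map of such a system jumps whenever an edge appears or disappears.
Etesami \cite[Theorem 3]{duality} proved a general stability and convergence
theorem for systems of this kind with symmetric interactions. It is the basic
result of the framework in that paper, and our objective is to prove it with as
little machinery as possible.

\subsection{Related Work}

Lyapunov functions built from truncated pairwise potentials were used for
neighborhood averaging in \cite{rmf}. Etesami \cite{simple,duality} derived them
systematically by treating the network as a block of optimization variables.
Freezing the network gives a smooth upper bound on the Lyapunov function, so the
dynamics form a majorization-minimization scheme \cite{lange}. The same device
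is used for sums of clipped convex functions in \cite{bab}.

Descent alone does not make the states converge. A standard way to close the gap
is the following result of Ostrowski \cite{ostrowski}, which we quote only for
comparison.

\begin{theorem}\label{thm:ostrowski}
A bounded sequence in $\R^n$ with $\|\x^{k+1}-\x^k\|\to0$ has a connected set of
cluster points. In particular, it converges if that set is finite.
\end{theorem}

The proof in \cite{duality} is of this type. It assigns a strictly convex
function to every network and splits the trajectory into one subsequence per
network. Each infinite subsequence converges to the corresponding minimizer. The
proof then separates the exponentially many minimizers by disjoint neighborhoods
and rules out jumps between them.

A second line of work concerns iterations that switch among finitely many maps
\cite{bn,tam,al}. It rests on the observation that a piece that is active near a
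point is also active at that point; see \cite[Proposition 2.1]{tam} and
\cite[Lemma 4.5]{al}. Li and Pong \cite{lp} use this observation for the
Kurdyka--{\L}ojasiewicz exponent of a minimum of functions, and we borrow it
too. However, the convergence results \cite[Theorem 2.2]{tam} and
\cite[Theorem 4.4]{al} require a point that is fixed by \emph{all} the maps
active there. The limit in our setting need not be such a point
(Example~\ref{ex:tie}).

\subsection{Contributions and Organization}

We give a self-contained proof of \cite[Theorem 3]{duality}. The descent half
keeps Etesami's idea of freezing the network, but it needs only a one-variable
Taylor estimate. The Lagrangian, the Gershgorin bound, and the minimization of a
quadratic surrogate all drop out.

The main change is in the convergence half. Near a cluster point $\z$, the
function obtained by freezing the current network agrees with the Lyapunov
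function both at the current state and at $\z$. The tangent inequality between
these two points then pulls the trajectory to $\z$. Thus we do not split the
trajectory by networks, and we do not construct or separate their minimizers.
The last step, that vanishing increments keep a sequence near an isolated
cluster point, is classical \cite{ostrowski,ms}, and we prove it in two
sentences. The tangent inequality also yields convergence rates, which
\cite[Theorem 3]{duality} does not provide. We do not treat the other theorems
of \cite{duality}.

Section~\ref{sec:model} describes the model. Section~\ref{sec:main} contains the
proof, the rates, and examples. Section~\ref{sec:conclusion} concludes the
paper.

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$. Vectors are in bold, $\|\cdot\|$ is the Euclidean
norm, and $\partial_i$ is the derivative with respect to $x_i$. For a
differentiable function $f$, we set
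\[
D_f(\y,\x):=f(\y)-f(\x)-\nabla f(\x)^T(\y-\x).
\]
If $f$ is strictly convex, this quantity is positive whenever $\y\neq\x$.

\section{Problem Formulation}\label{sec:model}

Each agent $i\in[n]$ has a state $x_i\in\R$ and a private cost $f_i:\R\to\R$.
Each pair $i\neq j$ has a measurement $g_{ij}:\R^2\to\R$, which is
\emph{symmetric}: $g_{ij}(x_i,x_j)=g_{ji}(x_j,x_i)$. We abbreviate this value to
$g_{ij}(\x)$ and put $f(\x):=\sum_i f_i(x_i)$. The undirected network at the
state $\x$ and the neighbors of agent $i$ are
\[
\E(\x):=\{\{i,j\}:g_{ij}(\x)\le0\},\qquad
N_i(\x):=\{j:\{i,j\}\in\E(\x)\}.
\]
Given $m>0$ and any $\x^0\in\R^n$, the states evolve according to
\begin{align}\label{eq:dyn}
x_i^{k+1}=x_i^k-
\frac{f_i'(x_i^k)+\sum_{j\in N_i(\x^k)}\partial_i g_{ij}(\x^k)}
{2m\,(|N_i(\x^k)|+1)},\qquad i\in[n].
\end{align}
By a \emph{Lyapunov function} we mean a function that is bounded below and
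strictly decreases whenever the state changes.

\begin{definition}\label{def:eq}
A network $\E$ is \emph{compatible} with a state $\z$ if it contains every pair
with $g_{ij}(\z)<0$ and no pair with $g_{ij}(\z)>0$. The state $\z$ is an
\emph{equilibrium} if, for some compatible network $\E$,
\[
f_i'(z_i)+\sum_{j:\{i,j\}\in\E}\partial_i g_{ij}(\z)=0,\qquad i\in[n].
\]
\end{definition}

\begin{remark}
The term ``equilibrium'' is not defined in \cite{duality}. The proof there shows
that the limit minimizes the sum of the costs and the measurements over the
edges of some network. Under convexity, Definition~\ref{def:eq} implies that
property. If no $g_{ij}(\z)$ is zero, it says exactly that $\z$ is a fixed point
of \eqref{eq:dyn}. Example~\ref{ex:tie} shows that the freedom allowed at zero
measurements is necessary.
\end{remark}

For instance, take $f_i=0$, $g_{ij}=\frac12(x_i-x_j)^2-\frac12\epsilon^2$, and
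$m=1$. Then \eqref{eq:dyn} moves each agent halfway to the average of all
opinions within distance $\epsilon$ of its own. This is a lazy form of the
Hegselmann--Krause (HK) model \cite{hk}.

\section{Stability and Convergence Using Compatible Networks}\label{sec:main}

For a network $\E$, let us compare the two functions
\[
V(\y):=f(\y)+\sum_{i<j}\min\{g_{ij}(\y),0\},\qquad
F_{\E}(\y):=f(\y)+\sum_{\{i,j\}\in\E}g_{ij}(\y).
\]
By symmetry, $V$ is the function $f+\frac12\sum_{i\neq j}\min\{g_{ij},0\}$ of
\cite{duality}. Each pair contributes either $g_{ij}(\y)$ or $0$ to
$F_{\E}(\y)$, and it contributes the smaller of the two to $V(\y)$. Hence
\begin{align}\label{eq:touch}
V(\y)\le F_{\E}(\y),\quad
\text{with equality if $\E$ is compatible with $\y$.}
\end{align}
The inequality will give descent, and the case of equality will give
convergence.

\begin{theorem}[Etesami]\label{thm:main}
Let the costs $f_i$ and the symmetric measurements $g_{ij}$ be twice
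differentiable and attain their global minima. Suppose that $f_i''$ and all
second-order partial derivatives of $g_{ij}$ are at most $m$ in absolute value.
\begin{enumerate}
\item[(i)] $V$ is a Lyapunov function for \eqref{eq:dyn}, and
$V(\x^{k+1})\le V(\x^k)-m\|\x^{k+1}-\x^k\|^2$.
\item[(ii)] If, moreover, every $g_{ij}$ is convex and every $f_i$ is strictly
convex, then $\x^k$ converges to an equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $F_k:=F_{\E(\x^k)}$, $\bd^k:=\x^{k+1}-\x^k$, and $n_i^k:=|N_i(\x^k)|$.
The update \eqref{eq:dyn} says that
\begin{align}\label{eq:grad}
\partial_iF_k(\x^k)=-2m(n_i^k+1)\,d_i^k.
\end{align}

(i) Let $\psi(t):=F_k(\x^k+t\bd^k)$ and $S_k:=m\sum_i(n_i^k+1)(d_i^k)^2$. Then
$\psi'(0)=-2S_k$ by \eqref{eq:grad}. The derivative bounds and
$(a+b)^2\le2a^2+2b^2$ give
\[
\psi''(t)\le m\sum_i(d_i^k)^2
+m\!\!\sum_{\{i,j\}\in\E(\x^k)}\!\!(|d_i^k|+|d_j^k|)^2\le2S_k.
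\]
By \eqref{eq:touch} and Taylor's theorem,
\begin{align}\label{eq:descent}
V(\x^{k+1})\le\psi(1)\le\psi(0)-2S_k+S_k=V(\x^k)-S_k.
\end{align}
Since $S_k\ge m\|\bd^k\|^2$ and $V$ is bounded below, this proves (i). It also
shows that $\bd^k\to\boldsymbol0$, and hence $\nabla F_k(\x^k)\to\boldsymbol0$
by \eqref{eq:grad}.

(ii) Each $f_i$ is strictly convex and has a minimizer, so it tends to $+\infty$
in both directions. As $V-f$ is bounded below and $V(\x^k)\le V(\x^0)$, the
trajectory is bounded. Let $\z$ be a cluster point. By continuity,
$V(\x^k)\downarrow V(\z)$.

Choose a closed ball $B$ of radius $r>0$ about $\z$ on which every $g_{ij}$ with
$g_{ij}(\z)\neq0$ keeps its strict sign. The set $K:=\{k:\x^k\in B\}$ is
infinite. For $k\in K$, the network $\E(\x^k)$ is compatible with both $\x^k$
and $\z$, so $F_k=V$ at both points by \eqref{eq:touch}. Since $F_k-f$ is
convex, we have $D_f(\z,\x^k)\le D_{F_k}(\z,\x^k)$, which now reads
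\begin{align}\label{eq:key}
V(\x^k)-V(\z)+D_f(\z,\x^k)\le\nabla F_k(\x^k)^T(\x^k-\z),\qquad k\in K.
\end{align}
Therefore $D_f(\z,\x^k)\le r\|\nabla F_k(\x^k)\|\to0$ along $K$. On the compact
set $B$, the function $D_f(\z,\cdot)$ is continuous and is positive except at
$\z$. So $\x^k\to\z$ along $K$.

Since $\bd^k\to\boldsymbol0$, it follows that $k+1\in K$ for every large
$k\in K$. Thus $K$ contains all large integers, and $\x^k\to\z$. Finally, take
any network $\E$ that occurs infinitely often. It is compatible with $\z$, and
passing to the limit along its occurrences gives
$\nabla F_{\E}(\z)=\boldsymbol0$. So $\z$ is an equilibrium.
\end{proof}

\medskip
Inequality \eqref{eq:key} lets the usual rate estimates for convex gradient
descent \cite{nesterov} go through, although $V$ need not be convex and the
network is not assumed to settle. A linear rate under strong convexity is to be
expected from \cite{lp}; here it comes with explicit constants.

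\begin{corollary}\label{cor:rate}
Under the assumptions of Theorem~\ref{thm:main}(ii), let $\z$ be the limit and
put $\Delta_k:=V(\x^k)-V(\z)$. Then $\Delta_k=O(1/k)$, with a constant that
depends on the trajectory. If also $f_i''\ge\mu>0$ for all $i$, then for all
sufficiently large $k$,
\[
\Delta_{k+1}\le\Big(1-\frac{\mu}{2mn}\Big)\Delta_k,\qquad
\|\x^k-\z\|^2\le\frac{16mn}{\mu^2}\,\Delta_k.
\]
\end{corollary}

\begin{proof}
Put $\gamma_k:=\|\nabla F_k(\x^k)\|$ and $\rho_k:=\|\x^k-\z\|$. From
\eqref{eq:grad}, \eqref{eq:descent}, and $n_i^k+1\le n$, we get
\begin{align}\label{eq:gamma}
\gamma_k^2\le4mnS_k\le4mn(\Delta_k-\Delta_{k+1}).
\end{align}
For large $k$, inequality \eqref{eq:key} holds and gives
$\Delta_k\le r\gamma_k$. As long as $\Delta_{k+1}>0$, it follows that
\[
\frac1{\Delta_{k+1}}-\frac1{\Delta_k}
\ge\frac{\Delta_k-\Delta_{k+1}}{\Delta_k^2}\ge\frac1{4mnr^2}.
\]
Summing proves the first claim. If $f_i''\ge\mu$, then \eqref{eq:key} gives
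$\Delta_k+\frac\mu2\rho_k^2\le\gamma_k\rho_k$. Hence
$\Delta_k\le\gamma_k^2/(2\mu)$ and $\rho_k\le2\gamma_k/\mu$. Combining each of
these with \eqref{eq:gamma} proves the other two claims.
\end{proof}

\medskip
\begin{example}
In the lazy HK model of Section~\ref{sec:model}, attach agent $i$ to a preferred
opinion $b_i$ through the cost $f_i(s)=\frac\mu2(s-b_i)^2$, where $0<\mu\le1$.
All the assumptions hold with $m=1$. From any initial state the opinions
converge, and the gap $\Delta_k$ is eventually multiplied by at most
$1-\frac{\mu}{2n}$ in each step.
\end{example}

\medskip
\begin{example}\label{ex:tie}
The limit need not be a fixed point of \eqref{eq:dyn}. Let $n=2$, $m=1$, and
\[
f_1(s)=\tfrac12(s+1)^2,\quad f_2(s)=\tfrac12(s-1)^2,\quad
g_{12}=\tfrac12(x_1-x_2)^2-2.
\]
From $\x^0=(-2,2)$, the agents never become neighbors, and
$\x^k=(1+2^{-k})(-1,1)$. The limit $\z=(-1,1)$ is an equilibrium for the empty
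network. But $g_{12}(\z)=0$, so \eqref{eq:dyn} switches the edge on at $\z$ and
sends it to $(-\frac12,\frac12)$.
\end{example}

\medskip
\begin{remark}
Theorem~\ref{thm:main} spells out two hypotheses in the way that the proof in
\cite{duality} uses them. Neither admits a weaker reading.

First, the bound on the second derivatives of $g_{ij}$ must include the unmixed
ones. With $n=2$, $m=1$, $f_i=0$, and $g_{12}=10(x_1^2+x_2^2)-21$, the mixed
derivative is zero. Yet $(1,1)$ is sent to $(-4,-4)$, and $V$ rises from $-1$
to $0$.

Second, the ``finite global minimum'' of each $f_i$ must be attained in (ii).
With $m=1$, $f_i(s)=\ln(1+e^{-s})$, and $g_{ij}=1$, every state increases to
$+\infty$.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

We proved Etesami's theorem for symmetric state-dependent networks by making two
comparisons with the function obtained from freezing the network. Comparing the
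current state with the next one gives descent. For convex measurements and
strictly convex costs, comparing the current state with a nearby cluster point
gives convergence and a rate.

Inequality \eqref{eq:key} remains valid near any cluster point when the costs
are merely convex, but $D_f$ then no longer controls the distance to that point.
We leave open whether every bounded trajectory of \eqref{eq:dyn} converges in
that case.

\end{document}
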